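# A Sharp Threshold for Adaptive Eigensubspace Estimation by Inflation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The algorithm of Mathew, Reddy and Dasgupta estimates $D$ eigenvectors of an $N\times N$ covariance matrix with a pipeline of inverse iterations, and relies on an inflation parameter $\alpha$ to keep them orthogonal. We show that its behavior changes abruptly at condition number three. For any bounded covariance sequence with condition numbers at most $\kappa<3$, an orthonormal start and large enough parameters, the loss of orthogonality is $O(1/\alpha)$ at all times, uniformly in $N$ and $D$. For every $\kappa>3$ there is a fixed dimension in which, however large the parameters, some matrix with condition number below $\kappa$ makes the estimates linearly dependent in one sweep of the pipeline.

The same threshold governs the speed. Take the exact covariance of sinusoids with fixed frequencies in white noise, with signal eigenvalues tending to $1+\theta_i$ times the noise level, $\theta_i\ne2$. Estimate the whole noise subspace from the coordinate vectors, with the recommended parameters, and let $N$ grow. After one sweep, the fraction of the energy of the $i$th sinusoid that lies outside the estimate tends to $0$ if $\theta_i<2$, and to $(1+\sqrt{1-4/\theta_i^2})/2$ if $\theta_i>2$. A fixed accuracy takes order $\log N$ sweeps if all $\theta_i<2$, but a bounded number if all $\theta_i>2$. Orthogonal iteration needs at least order $\log N$ steps in both cases.

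## I. INTRODUCTION

High-resolution frequency and direction finding needs an orthonormal basis for the noise subspace of a covariance matrix. In on-line operation, this basis has to be revised as the data arrive. Iterative methods for doing so are of two kinds: i) those that orthogonalize explicitly, such as orthogonal iteration [2]; and ii) those that modify the matrix seen by each estimate, so that orthogonality arises implicitly. The second kind is attractive because it is modular.

Yang and Kaveh [3] proposed such a method, with the modification applied to the data. Mathew, Reddy and Dasgupta [1] applied it to the covariance matrix and combined it with a Newton-type update. They gave a local convergence analysis and observed, in simulations with $N=6$ and $D=2$, that the estimates are very nearly orthogonal. Their analysis does not say how the orthogonality or the convergence time depends on $N$ and $D$.

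Related schemes have been studied since. Lin, Lu and Bai [4] bounded the loss of orthogonality under sequential rank-one shifts, assuming that each shifted problem is solved to a small residual. Gao, Li and Lu [5] proved global convergence of a triangular penalty iteration. Liao, Su and Kyrillidis [6] analyzed parallel deflation under a contraction assumption on the local solver, with a guarantee that starts later for each successive vector. These analyses of one unit rely on the accuracy of the preceding units. Here we study the pipeline when the preceding units may be far from convergence.

We ask how far the two properties reported in [1], implicit orthogonality and fast convergence, extend to large pipelines. For orthogonality, we prove a dimension-free bound for arbitrary bounded nonstationary covariances with condition number at most $\kappa<3$, and construct an example showing that three cannot be increased. For convergence, we take the exact covariance of a fixed number of signals in white noise. We prove a logarithmic lower bound below the threshold, and show that it disappears when every signal is above the threshold. The cause is a discontinuous transition within a single sweep, which we compute exactly. To our knowledge, neither effect has been reported for this or a related algorithm.

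The transition is reminiscent of the one for spiked sample covariances [7], [8]. It occurs here without any sampling error, and the overlap jumps at the threshold. Our starting identity (2.4) is an analog of the governing equation in [4]. The barrier that produces the jump comes from the inequality behind the $\sin2\theta$ theorem of Davis and Kahan [9].

Section II formulates one sweep of the algorithm. Orthogonality is treated in Section III and convergence in Section IV. Section V compares the algorithm with orthogonal iteration, and Section VI concludes the paper.

## II. FORMULATION OF A SWEEP

Let $R(n)$ be symmetric positive definite. For $k=1,\dots,D$, the algorithm [1, (3.11)–(3.14)] is

$$R_k=R(n)+\alpha\sum_{i<k}a_i(n)a_i^T(n),\tag{2.1}$$

$$a_k(n)=\frac{1+|a_k(n-1)|^2}{\frac1{2\mu}+2a_k^T(n-1)R_k^{-1}a_k(n-1)}\,R_k^{-1}a_k(n-1).\tag{2.2}$$

We call the $D$ updates belonging to one instant a *sweep*, and assume exact arithmetic. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $A^+$ for the pseudoinverse and $e_k$ for the coordinate vectors.

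Fix a sweep and write $R=R(n)$. Let $b_k$ and $u_k$ be the unit vectors along $a_k(n-1)$ and $a_k(n)$. Put $\alpha_k=\alpha|a_k(n)|^2$ and $\ell_k=1/|R_k^{-1}b_k|$. Then

$$R_ku_k=\ell_kb_k,\qquad \ell_k\ge u_k^TR_ku_k\ge\lambda_{\min}(R).\tag{2.3}$$

Define $B_k=[b_1,\dots,b_k]$, $U_k=[u_1,\dots,u_k]$ and $L_k=\operatorname{diag}(\ell_1,\dots,\ell_k)$. Collecting columns gives

$$RU_k+U_kY_k=B_kL_k,\tag{2.4}$$

where $Y_k$ is strictly upper triangular, with entries $\alpha_iu_i^Tu_j$ for $i<j$. Let $P_k$ be the orthogonal projector onto $(\operatorname{range}U_k)^\perp$, with $P_0=I$. We obtain

$$P_kRU_k=P_kB_kL_k,\qquad P_{k-1}Ru_k=\ell_kP_{k-1}b_k.\tag{2.5}$$

The following lemma reduces orthogonality to a bound on the numbers $\ell_j$.

*Lemma 1:* Suppose $|a_j(n-1)|^2\ge1/2$ and $\ell_j\le\mu$ for all $j\le k$.

i) Then $|a_j(n)|^2\ge1/2$ for $j\le k$.

ii) If also $\|B_k^TB_k-I\|\le1/2$, $\max(\|R\|,\ell_1,\dots,\ell_k)\le\Lambda$ and $\alpha\ge32\Lambda$, then $\|U_k^TU_k-I\|\le16\Lambda/\alpha$.

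iii) If in addition $R\succeq I$, then $\|R_{k+1}^{-1}-(P_kRP_k)^+\|\le16\Lambda^2/\alpha$.

*Proof:* i) With $r=|a_j(n-1)|$, (2.2) gives

$$|a_j(n)|=\frac{r(1+r^2)}{\ell_j/(2\mu)+2r^2u_j^Tb_j}\ge\frac{2r(1+r^2)}{1+4r^2}.$$

The last expression increases with $r$ and has the fixed point $1/\sqrt2$.

ii) By induction, $\|U_{k-1}^TU_{k-1}-I\|\le1/2$, so $\|U_k\|^2\le5/2$. The last row of $Y_k$ is zero. Hence (2.4) gives

$$\|Y_k\|\le\sqrt2\,\|B_kL_k-RU_k\|\le(\sqrt3+\sqrt5)\Lambda\le4\Lambda.$$

Since $\alpha_i\ge\alpha/2$, the strictly upper triangular part of $U_k^TU_k$ has norm at most $8\Lambda/\alpha$.

iii) Let $P=P_k$, $|b|=1$ and $y=R_{k+1}^{-1}b$, so that $|y|\le1$. The matrix $R_{k+1}-R$ has range $\operatorname{range}U_k$, is at least $\alpha/4$ there, and maps $y$ to $b-Ry$. Thus $|(I-P)y|\le4(1+\Lambda)/\alpha$. Also $PRy=Pb$, which gives $Py=(PRP)^+(b-R(I-P)y)$. Therefore $|y-(PRP)^+b|\le4(1+\Lambda)^2/\alpha$, and $\Lambda\ge1$. ∎

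## III. ORTHOGONALITY ANALYSIS

### A. Condition Number Below Three

No stationarity, slow variation or eigenvalue gap is assumed in the next result.

*Theorem 1:* Suppose every $R(n)$ has norm at most $\bar\lambda$ and condition number at most $\kappa<3$. Let the initial vectors be orthonormal, and let

$$\Lambda=\frac{2\bar\lambda}{\sqrt{3-\kappa}},\qquad\mu\ge\Lambda,\qquad\alpha\ge\frac{256\Lambda}{3-\kappa}.$$

Then, for all $D\le N$ and in every sweep, $\ell_k\le\Lambda$, $|a_k(n)|^2\ge1/2$ and

$$\|U_D^TU_D-I\|\le16\Lambda/\alpha.\tag{3.1}$$

*Proof:* Put $\delta=16\Lambda/\alpha$ and $s=(\kappa-1)/2$, so that $\delta\le(1-s)/8$. We use induction on $n$ and then on $k$. By Lemma 1, it suffices to prove $\ell_k\le\Lambda$, given that $B_D$ and $U_{k-1}$ have Gram matrices within $\delta$ of $I$.

Let $P=P_{k-1}$, and let $m$ be the midpoint of the extreme eigenvalues of $R$. Since $PU_{k-1}=0$, (2.3) and (2.5) give

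$$\|PB_{k-1}\|=\|P(R-mI)U_{k-1}L_{k-1}^{-1}\|\le s\sqrt{1+\delta}.$$

The largest principal angle $\phi$ between the ranges of $B_{k-1}$ and $U_{k-1}$ therefore satisfies

$$\sin\phi\le s\sqrt{(1+\delta)/(1-\delta)}\le s+2\delta.$$

The component of $b_k$ in $\operatorname{range}B_{k-1}$ has norm at most $2\delta$. The two ranges have equal dimension, so the other component has a projection of norm at most $\sin\phi$ on $\operatorname{range}U_{k-1}$. Hence $|(I-P)b_k|\le s+4\delta\le(1+s)/2$. It follows that

$$|Pb_k|^2\ge(3-\kappa)/4,\qquad\cos^2\phi\ge(3-\kappa)/4.\tag{3.2}$$

The second identity in (2.5) now gives $\ell_k\le\bar\lambda/|Pb_k|\le\Lambda$. ∎

### B. Condition Number Above Three

One might expect a larger $\alpha$ to compensate for a larger condition number. The following theorem (proved in the Appendix) rules this out.

*Theorem 2:* For every $\kappa>3$ there exist $N$, $D\le N$ and $\alpha_0$ with the following property. For all $\alpha,\mu\ge\alpha_0$, there is a matrix $R$ with $I\preceq R\prec\kappa I$ such that one sweep from $a_k(0)=e_k$ gives

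$$a_D(1)\in\operatorname{span}\{a_1(1),\dots,a_{D-1}(1)\}.$$

In this example the left side of (3.1) is at least one. The measure $Orth_{\max}$ of [1] is at least $1/(D-1)$, by Gershgorin's theorem, regardless of $\alpha$.

## IV. CONVERGENCE ANALYSIS

### A. Signal Model

As in the ideal case considered in [1, Sec. IV], let $R(n)=R$ for all $n$. Scaling $R$, $\alpha$ and $\mu$ together does not change the iterates, so we take the noise variance to be one. We make three assumptions.

1) *Covariance assumption:* $R=I+W\Theta W^T$, where $W$ is $N\times p$ with orthonormal columns and $p$ is fixed. As $N\to\infty$, the symmetric matrix $\Theta$ tends to $\operatorname{diag}(\theta_1,\dots,\theta_p)$, with all $\theta_i>0$.

2) *Spreading assumption:* Let $v_k^T$ be the $k$th row of $W$ and $T_k=\sum_{j>k}v_jv_j^T$. For a constant $C_0$ and all $k$,

$$|v_k|^2\le\frac{C_0}N,\qquad\Big\|T_k-\Big(1-\frac kN\Big)I\Big\|\le\frac{C_0}N,\qquad T_{N-p}\succeq\frac{I}{C_0N}.\tag{4.1}$$

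3) *Algorithm assumption:* $D=N-p$, $a_k(0)=e_k$, $\alpha\ge N$ and $\mu\ge N/2$.

The last two inequalities follow from the rule $\alpha>\operatorname{Trace}(R)$, $\mu>\operatorname{Trace}(R)/2$ recommended in [1, (2.13)].

Assumptions 1 and 2 hold for $p/2$ sinusoids with fixed distinct frequencies in $(0,\pi)$ and amplitudes satisfying $NA_i^2/4\to\theta_i$, each $\theta_i$ being listed twice. To see this, let $W_0$ consist of the cosine and sine vectors multiplied by $\sqrt{2/N}$, and take $W=W_0(W_0^TW_0)^{-1/2}$. Summing geometric series gives $W_0^TW_0=I+O(1/N)$ and the second bound in (4.1). The third holds because the last $p$ rows of $\sqrt N\,W_0$ form a fixed nonsingular matrix of Vandermonde type times a rotation. The value $\theta_i=2$ corresponds to a signal to noise ratio $A_i^2/2=4/N$.

Under these assumptions, $C$ and $c$ denote positive constants that depend only on $p$, $C_0$ and the $\theta_i$, and $N$ is sufficiently large. All estimates are uniform in $\alpha$ and $\mu$.

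### B. The First Sweep

Define $\Gamma_k=W^TP_kW$, and let $\Gamma(n)$ be the value of $\Gamma_D$ after $n$ sweeps. For a unit signal vector $Wx$, the number $x^T\Gamma(n)x$ is the fraction of its energy outside the estimated noise subspace. A perfect estimate has $\Gamma(n)=I$, whereas $\Gamma(0)=T_D=O(1/N)$. Let

$$f(\theta)=\begin{cases}0,&\theta<2,\\[2pt]\tfrac12\big(1+\sqrt{1-4/\theta^2}\big),&\theta>2.\end{cases}\tag{4.2}$$

*Theorem 3:* Under Assumptions 1–3, if no $\theta_i$ equals $2$, then

$$\lim_{N\to\infty}\Gamma(1)=\operatorname{diag}\big(f(\theta_1),\dots,f(\theta_p)\big).$$

The proof is in the Appendix. The mechanism is easiest to see for $p=1$. There, (2.5) with $\ell_j\approx1$ forces $\theta^2\Gamma_k(1-\Gamma_k)\lesssim1$. If $\theta>2$, this excludes an interval around $1/2$. The sequence $\Gamma_k$ starts at one and decreases in small steps, so it cannot cross the interval. It stops at the upper end, which is $f(\theta)$.

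### C. Number of Sweeps

Let the columns of $Q$ be an orthonormal basis of the noise subspace. With $U=U_D$ after $n$ sweeps, define

$$\Phi(n)=-\log\det(U^TQQ^TU)=-\log\det(U^TU)-\log\det\Gamma(n).\tag{4.3}$$

Both terms on the right are nonnegative. The first measures loss of orthogonality and the second measures subspace error. For $0<\epsilon\le1$, let $n_\epsilon$ be the first $n$ with $\Phi(n)\le\epsilon$.

*Theorem 4:* Suppose Assumptions 1–3 hold and $N$ is sufficiently large.

i) If all $\theta_i<2$, then $\lambda_{\min}(\Gamma(n))\le C^{n+1}/N$ for all $n$, and

$$c\log N\le n_\epsilon\le C\log(N/\epsilon).$$

ii) If all $\theta_i>2$, then $n_\epsilon\le C(1+\log(1/\epsilon))$.

*Proof:* Since $Q^TR=Q^T$, (2.4) gives $Q^TU(I+Y_D)=Q^TB_DL_D$. Taking determinants, and using (4.1) for $n=0$, we get

$$\Phi(n-1)-\Phi(n)=2\sum_{k=1}^D\log\ell_k,\qquad\Phi(0)=p\log N+O(1).\tag{4.4}$$

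We shall use the inequality $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. In particular,

$$\|U^TU-I\|\le C/N\quad\Longrightarrow\quad-\log\det(U^TU)\le C.\tag{4.5}$$

*Upper bounds.* Suppose $|a_k(n)|^2\ge1/2$ for all $k$, and put

$$x=\|W^TU\|_F^2+\|U^TU-I\|_F^2.$$

By (2.3), $\prod_k\ell_k\ge1+cx$. Write $U^TQQ^TU=I+E$. Then $\operatorname{tr}E\ge-x$ and $\|E\|_F\le\sqrt x+x$. If $x\le1/16$, it follows that $\Phi(n)\le-\operatorname{tr}E+\|E\|_F^2\le3x$. Thus in all cases

$$\Phi(n-1)-\Phi(n)\ge c\min(1,\Phi(n)).\tag{4.6}$$

In case i), Theorem 1 supplies the condition on the norms, and (4.4) and (4.6) give the upper bound.

In case ii), Theorem 3, Lemma A.1 i) and (4.5) give $\Phi(1)\le C$. Since all $\ell_k\ge1$ and $\Phi\ge0$, (4.4) gives $\ell_k\le e^{\Phi(1)/2}\le\mu$ in every later sweep. Lemma 1 i) then supplies the condition on the norms, and (4.6) proves ii).

*Lower bound.* In case i), Theorem 1 shows that $B_D$ and $U_D$ have Gram matrices within $C/N$ of $I$ in every sweep. Write $P=P_{k-1}$ and $z_k=(I-P)b_k$. By (2.5) and (3.2),

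$$2\log\ell_k\le(|Ru_k|^2-1)+C|z_k|^2.$$

The terms in parentheses sum to at most $\|U\|^2\operatorname{tr}(R^2-I)\le C$.

Since $z_k\in\operatorname{range}U_{k-1}$, the bound on $\cos\phi$ in (3.2) gives $|z_k|\le C|B_{k-1}^Tz_k|$. The two identities in (2.5) read

$$B_{k-1}^TP=L_{k-1}^{-1}U_{k-1}^TW\Theta W^TP,\qquad Pb_k=\ell_k^{-1}(Pu_k+PW\Theta W^Tu_k).$$

Substituting them in $B_{k-1}^Tz_k=B_{k-1}^Tb_k-B_{k-1}^TPb_k$, we obtain

$$|z_k|\le C\big(N^{-1}+|W^TP_{k-1}u_k|+|W^Tu_k|\big).$$

The vectors $P_{k-1}u_k$ are mutually orthogonal and have norm at most one. Hence $\sum_k|z_k|^2\le C$. By (4.4), $\Phi(n)\ge p\log N-C(n+1)$. This proves the lower bound on $n_\epsilon$ and, with (4.3) and (4.5), the bound on $\lambda_{\min}(\Gamma(n))$. ∎

### D. Unequal Noise Eigenvalues

The one-sweep effect does not require exactly white noise. The next theorem (proved in the Appendix) replaces Assumptions 1–3 by eigenvalue bounds and a random start. The spread $\eta$ may come from colored noise or from estimating the covariance.

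*Theorem 5:* Fix $p$, $\bar\lambda$, $0\le\eta<2$ and $\theta$ such that

$$\tilde\theta=\frac{(\theta-\eta)\sqrt{1-\eta^2/4}}{1+\eta}>2.$$

Let $R$ have $N-p$ eigenvalues in $[1,1+\eta]$ and $p$ eigenvalues in $[1+\theta,\bar\lambda]$, the latter with orthonormal eigenvectors $W$. Start from the first $D$ columns of a Haar orthogonal matrix independent of $R$. For each $\epsilon>0$,

$$\Pr\{\Gamma(1)\succeq(f(\tilde\theta)-\epsilon)I\}\to1$$

as $N-D$, $\alpha$ and $\mu$ tend to infinity, uniformly in $N$ and $R$.

Here $N-D$ may grow arbitrarily slowly, while the mean of $\operatorname{tr}\Gamma(0)$ is only $p(N-D)/N$.

## V. COMPARISON WITH ORTHOGONAL ITERATION

Orthogonal iteration with $R^{-1}$ multiplies the estimated subspace by $R^{-1}$ and its orthogonal complement by $R$. Under the assumptions of Section IV-A, it therefore satisfies

$$\|\Gamma(n)\|\le C\|R\|^{2n}/N.$$

It needs at least order $\log N$ steps for every fixed choice of the $\theta_i$, and its first step leaves $\Gamma(1)\to0$. By contrast, one sweep of (2.1)–(2.2) gives the limits $0.65$, $0.80$ and $0.96$ for $\theta=2.1$, $2.5$ and $5$, according to (4.2).

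The difference is due to one time index. Suppose $a_i(n)$ in (2.1) is replaced by $a_i(n-1)$. Then $Ra_k(n)$ is a nonzero multiple of $a_k(n-1)$ plus a combination of the $a_i(n-1)$ with $i<k$. The spans are then exactly those of orthogonal iteration, for every $\alpha$.

These comparisons count sweeps, that is, updates per unit. A sweep contains $D$ dependent linear solves and passes through the pipeline with a delay of $D-1$ sampling intervals. We do not claim a smaller delay or operation count than other eigensolvers.

## VI. CONCLUSIONS

For bounded covariances with condition number at most $\kappa<3$, and large enough parameters, inflation preserves orthogonality uniformly in time and dimension. For every $\kappa>3$, arbitrarily large inflation can fail to preserve even linear independence. In the white noise model with exact covariance, the same number separates a logarithmic convergence time from a bounded one, and the outcome of the first sweep has the explicit limit (4.2).

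We have not treated the critical value $\theta_i=2$, or the number of sweeps when the signals lie on both sides of the threshold. The matrix in Theorem 2 depends on the parameters and need not be Toeplitz.

## APPENDIX

We first establish two lemmas on the first sweep, under Assumptions 1–3, so that $b_k=e_k$. Let $W_k$ be $W$ with its first $k$ rows set to zero, so that $W_k^TW_k=T_k$. For $k\le D$, define

$$H_k=W^TP_kW_k,\qquad\Psi_k=H_kT_k^{-1}H_k^T\succeq0,\qquad\Sigma_k=W^TU_kL_k^{-2}U_k^TW.$$

Put $\varepsilon_k=v_k^TT_{k-1}^{-1}v_k$. By (4.1) and the monotonicity of $T_k$, we have $T_k\succeq c(N-k)I/N$ for $k\le D$. Hence

$$\frac{\varepsilon_k}{1-\varepsilon_k}=v_k^TT_k^{-1}v_k\le\frac C{N-k}.\tag{A.1}$$

*Lemma A.1:* The following hold for $0\le j<k\le D$.

i) $1\le\ell_k^2\le1+C/(N-k)$, $|a_k(1)|^2\ge1/2$ and $\|U_k^TU_k-I\|\le C/N$.

ii) $\Psi_k=\Gamma_k-\Gamma_k\Theta\Sigma_k\Theta\Gamma_k$.

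iii) $\Gamma_{k-1}-\Gamma_k=\zeta_k\zeta_k^T/\nu_k$, where $1-\varepsilon_k\le\nu_k\le1$ and

$$\zeta_k=(I+\Gamma_{k-1}\Theta)^{-1}H_{k-1}T_{k-1}^{-1}v_k+O(\sqrt{\varepsilon_k}/N).$$

In particular, $\operatorname{tr}(\Gamma_{k-1}-\Gamma_k)\le C(\|\Psi_{k-1}\|+1/N)$.

iv) $\Sigma_k-\Sigma_j=\Gamma_j-\Gamma_k+O\big(\operatorname{tr}(\Gamma_j-\Gamma_k)/(N-k)+1/N\big)$.

*Proof:* i) Let

$$\mathcal M_k=\operatorname{span}(e_1,\dots,e_k)+\operatorname{range}W=\operatorname{span}(e_1,\dots,e_k)\oplus\operatorname{range}W_k.$$

Assume inductively that $u_1,\dots,u_{k-1}\in\mathcal M_{k-1}$. Then $R_k$ and $P=P_{k-1}$ preserve $\mathcal M_{k-1}$ and act as the identity on its orthogonal complement.

Write $e_k=h+h^\perp$, where $h=W_{k-1}T_{k-1}^{-1}v_k$ is the projection on $\mathcal M_{k-1}$. Then $|h|^2=\varepsilon_k$, and

$$y:=R_k^{-1}e_k=h^\perp+R_k^{-1}h\in\mathcal M_k.\tag{A.2}$$

This continues the induction and gives $1-\varepsilon_k\le|Py|^2\le|y|^2\le1$. Now apply (A.1) and Lemma 1.

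ii) The columns of $P_kW$ lie in $\mathcal M_k$ and have Gram matrix $\Gamma_k$. Their projections on $\operatorname{range}W_k$ have Gram matrix $\Psi_k$. By (2.5), their first $k$ coordinates are $B_k^TP_kW=L_k^{-1}U_k^TW\Theta\Gamma_k$. Adding the two orthogonal contributions proves ii).

iii) Take $\zeta_k=W^TPy$ and $\nu_k=|Py|^2$. The first identity follows from $P_k=P-Pyy^TP/\nu_k$. Put $d=W^T(I-P)y$. By (A.2) and Lemma 1 iii), $|d|\le C\sqrt{\varepsilon_k}/N$.

Since $PR_k=PR$, we have $Pe_k=Py+PW\Theta W^Ty$. Multiplying by $W^T$ gives

$$H_{k-1}T_{k-1}^{-1}v_k=W^TPh=W^TPe_k=\zeta_k+\Gamma_{k-1}\Theta(\zeta_k+d).$$

The matrix $I+\Gamma_{k-1}\Theta$ has a bounded inverse, because conjugation by $\Theta^{1/2}$ makes it symmetric and at least $I$. This proves the formula for $\zeta_k$. The trace bound follows from (A.1) and $|H_{k-1}T_{k-1}^{-1}v_k|^2\le\varepsilon_k\|\Psi_{k-1}\|$.

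iv) By i), $U_kU_k^T=I-P_k+O(1/N)$. Hence

$$\sum_{j<i\le k}W^Tu_iu_i^TW=\Gamma_j-\Gamma_k+O(1/N).$$

The terms are positive semidefinite, and $0\le1-\ell_i^{-2}\le C/(N-k)$. ∎

Let $\Theta_0=\operatorname{diag}(\theta_i)$, and define

$$\mathcal P(\Gamma)=\Gamma-\Gamma\Theta_0(I-\Gamma)\Theta_0\Gamma,\qquad\psi_i(\gamma)=\gamma-\theta_i^2\gamma^2(1-\gamma).$$

*Lemma A.2:* Fix $\tau_0<1$. Uniformly for $k\le\tau_0N$,

$$\Gamma_k=\operatorname{diag}(\gamma_i(k/N))+o(1),\qquad\Psi_k=\mathcal P(\Gamma_k)+o(1),$$

where

$$(1-\tau)\gamma_i'(\tau)=-\frac{\psi_i(\gamma_i)}{(1+\theta_i\gamma_i)^2},\qquad\gamma_i(0)=1.\tag{A.3}$$

If $\theta_i\ne2$, then $\gamma_i(\tau)>f(\theta_i)$, and $\gamma_i(\tau)\to f(\theta_i)$ as $\tau\to1$.

*Proof:* Constants in this proof may depend on $\tau_0$. The formula for $\Psi_k$ follows from Lemma A.1 ii) and iv), with $j=0$.

In the present range, $\varepsilon_k=O(1/N)$. With the notation of the preceding proof,

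$$H_k-H_{k-1}=-\zeta_k(W_k^TPy)^T/\nu_k-W^TPh\,v_k^T.$$

By (A.2), $Py=e_k+O(N^{-1/2})$, and $W_k^Te_k=0$. So each of the four vectors on the right is $O(N^{-1/2})$. Consequently $J_k=(I+\Gamma_k\Theta)^{-1}H_kT_k^{-1}$ is bounded and has increments $O(1/N)$. Lemma A.1 iii) becomes

$$\Gamma_{k-1}-\Gamma_k=J_{k-1}v_kv_k^TJ_{k-1}^T+O(N^{-2}).$$

By (4.1), the partial sums of $v_kv_k^T-I/N$ are $O(1/N)$. Summation by parts therefore allows us to replace $v_kv_k^T$ by $I/N$, with total error $O(1/N)$. Using $T_j=(1-j/N)I+O(1/N)$ and the formula for $\Psi_j$, we get

$$\Gamma_k=I-\frac1N\sum_{j<k}\frac{(I+\Gamma_j\Theta_0)^{-1}\mathcal P(\Gamma_j)(I+\Theta_0\Gamma_j)^{-1}}{1-j/N}+o(1).$$

The summand is Lipschitz on $0\preceq\Gamma\preceq I$. The corresponding differential equation has the diagonal solution (A.3), and Gronwall's inequality gives the convergence.

Finally, $f(\theta_i)$ is the largest zero of $\psi_i$ in $[0,1]$, and $\psi_i$ is positive between this zero and one. Since $\int_0^1d\tau/(1-\tau)=\infty$, the last assertion follows. ∎

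*Proof of Theorem 3:* It remains to control the last units of the pipeline. Let $f_i=f(\theta_i)$ and $F=\operatorname{diag}(f_i)$, so that $\mathcal P(F)=0$. The derivative $\psi_i'(f_i)$ equals $1$ if $\theta_i<2$, and equals $\theta_i^2f_i^2-1>0$ if $\theta_i>2$. As $F$ and $\Theta_0$ are diagonal, for bounded $\Delta$ we have

$$\operatorname{tr}\mathcal P(F-\Delta)=-\sum_i\psi_i'(f_i)\Delta_{ii}+O(\|\Delta\|^2).\tag{A.4}$$

Fix a small $\eta>0$. By Lemma A.2, we can choose $\tau_0$ so that $j=\lfloor\tau_0N\rfloor$ satisfies $\|\Gamma_j-F\|\le\eta$ for large $N$. The constants below do not depend on $\eta$ or $\tau_0$.

For $j\le k\le D$, put $x_k=\operatorname{tr}(\Gamma_j-\Gamma_k)$. Since $\Gamma_j-\Gamma_k\succeq0$, we have $\|\Gamma_k-F\|\le x_k+\eta$. For large $N$, Lemma A.1 ii) and iv) give

$$\Psi_k=\mathcal P(\Gamma_k)+O\big(x_k/(N-k)+\eta\big).\tag{A.5}$$

Thus $\|\Psi_k\|\le C(x_k+\eta)$, and Lemma A.1 iii) yields

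$$x_k+\eta\le C_1(x_{k-1}+\eta),\qquad j<k\le D.\tag{A.6}$$

On the other hand, (A.4) and (A.5) give

$$0\le\operatorname{tr}\Psi_k\le-cx_k+C\Big(x_k^2+\frac{x_k}{N-k}+\eta\Big).$$

Choose a constant integer $K\ge\max(p,2C/c)$. For $j\le k\le N-K$, this inequality leaves two possibilities: either $x_k\ge c/(4C)$, or $x_k\le4C\eta/c$.

We start from $x_j=0$. If $\eta$ is small enough, (A.6) prevents a step from the second possibility to the first. Hence $x_{N-K}\le4C\eta/c$. The remaining steps multiply $x_k+\eta$ by at most $C_1^K$. So $\limsup_N\|\Gamma_D-F\|$ is at most a constant times $\eta$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 2:* Define the *limiting sweep* by letting $u_j$ be the unit vector along $(P_{j-1}RP_{j-1})^+b_j$. It is defined as long as $P_{j-1}b_j\ne0$, its vectors are orthonormal, and it does not depend on the scale of $R$.

Suppose it is defined throughout a compact family of matrices $R\succeq I$ and orthonormal starts. By Lemma 1 and induction on $j$, the numbers $\ell_j$ stay bounded and the actual sweep converges to the limiting sweep, uniformly, as $\alpha,\mu\to\infty$. In particular, Lemma A.2 holds for the limiting sweep.

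Choose $\theta>2$ and $0<\eta<1$ with $(1+\theta+\eta)/(1-\eta)<\kappa$. Take $R=I+\theta ww^T$, where $w=N^{-1/2}[1,\dots,1]^T$. Assumptions 1 and 2 hold with $p=1$.

Run the limiting sweep from $b_j=e_j$ up to $k=\lfloor\tau N\rfloor$. Let $g$ and $z$ be the unit vectors along $P_kw$ and $W_k$. They are the normals, within $\mathcal M_k$, to the ranges of $U_k$ and $B_k$. Choose the sign of $z$ so that $\rho=g^Tz\ge0$. By Lemma A.2,

$$\rho^2=\Psi_k/\Gamma_k\to1-\theta^2\gamma(\tau)(1-\gamma(\tau))\qquad(N\to\infty).$$

This limit is positive and tends to zero as $\tau\to1$. We can therefore fix $N$ and $k\le N-2$ such that $0<\rho<\eta/(2+\theta)$.

Take a unit vector $e\perp\mathcal M_k$, and define

$$\tilde R=R+\eta(ge^T+eg^T),\qquad b_{k+1}=e\cos\beta+z\sin\beta,\qquad0\le\beta\le\pi/4.$$

Since $\tilde Ru_j=Ru_j$ for $j\le k$, the first $k$ vectors of the limiting sweep are unchanged. The plane with basis $(e,g)$ is invariant under $P_k\tilde RP_k$, which acts there as

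$$\begin{bmatrix}1&\eta\\\eta&m\end{bmatrix},\qquad m=1+\theta\Gamma_k\le1+\theta.$$

Also $P_kb_{k+1}=e\cos\beta+\rho g\sin\beta\ne0$. Hence $u_{k+1}$ is a positive multiple of

$$(m\cos\beta-\eta\rho\sin\beta)e+(\rho\sin\beta-\eta\cos\beta)g.$$

The ranges of $B=B_{k+1}$ and $U=U_{k+1}$ are hyperplanes in $\mathcal M_k\oplus\operatorname{span}(e)$. So $\det(B^TU)$ is, up to a fixed sign, the inner product of their continuously chosen unit normals. This inner product is a positive multiple of

$$\rho\sin^2\beta+\rho m\cos^2\beta-\eta(1+\rho^2)\sin\beta\cos\beta.$$

The expression is positive at $\beta=0$ and negative at $\beta=\pi/4$.

Now run the actual sweep with $\hat R=\tilde R/(1-\eta)$, which satisfies $I\preceq\hat R\prec\kappa I$. Put $G=U^TU$ and $A=\operatorname{diag}(\alpha_1,\dots,\alpha_{k+1})$. By (2.1) and Lemma 1,

$$R_{k+2}UG^{-1}A^{-1}=U+\hat RUG^{-1}A^{-1}=U+O(1/\alpha).$$

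For all large $\alpha$ and $\mu$, the continuous function $\det(B^TR_{k+2}UG^{-1}A^{-1})$ of $\beta$ therefore changes sign. At one of its zeros, there is $x\ne0$ with $B^TR_{k+2}Ux=0$.

Let $b_{k+2}$ be the unit vector along $R_{k+2}Ux$, and set $D=k+2$. The vectors $b_1,\dots,b_D$ are orthonormal, and $u_D$ is parallel to $Ux$. An orthogonal change of coordinates takes each $b_j$ to $e_j$. ∎

*Proof of Theorem 5:* Put $K=N-D$, $\ell_*=(1+\eta)/\sqrt{1-\eta^2/4}$ and $\Lambda=\max(\bar\lambda,2\ell_*)$. Terms written $o(1)$ tend to zero as $K,\alpha,\mu\to\infty$, uniformly in $k$, $N$ and $R$.

Given $b_1,\dots,b_{k-1}$, the vector $b_k$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d=N-k+1>K$. We use concentration on the sphere [10, Th. 5.1.4]: a 1-Lipschitz function exceeds its mean by $t$ with probability at most $2e^{-c_0dt^2}$, for an absolute constant $c_0$. If $A$ is determined by the past and $\|A\|\le1$, it follows that

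$$|Ab_k|\le d^{-1/2}\|A(I-B_{k-1}B_{k-1}^T)\|_F+K^{-1/4},\tag{A.7}$$

except with probability $2e^{-c_0d/\sqrt K}$. The sum of these probabilities over $d>K$ is $o(1)$.

Write $P=P_{k-1}$. Let $\Pi$ be the spectral projector of $PRP$, on $\operatorname{range}P$, for eigenvalues at most $1+\eta$. We work on the event that (A.7) holds for all $k$ with $A$ equal to each of

$$I-P,\qquad P-\Pi,\qquad W^T(PRP)^+.$$

The last two matrices have rank at most $p$, the former by interlacing. They therefore map $b_k$ to vectors of norm $o(1)$.

Assume inductively that $\ell_j\le\Lambda$ for $j<k$, so that Lemma 1 applies to $U_{k-1}$. For $A=I-P$, the Frobenius norm in (A.7) equals $\|PB_{k-1}\|_F$, because the two subspaces have equal dimension. By (2.5),

$$PB_{k-1}=P\big(R-(1+\eta/2)I\big)U_{k-1}L_{k-1}^{-1}.$$

This matrix has norm at most one and rank at most $d$. All but $p$ of its singular values are at most $\eta/2+o(1)$. Hence $|(I-P)b_k|\le\eta/2+o(1)$, and $|\Pi b_k|^2\ge1-\eta^2/4-o(1)$.

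Since $|(PRP)^+b_k|\ge|\Pi b_k|/(1+\eta)$, Lemma 1 iii) gives $\ell_k\le\ell_*+o(1)$. This continues the induction. The same lemma gives $|Pu_k|=1-o(1)$ and $|W^TPu_k|=o(1)$. Thus $\|\Gamma_{k-1}-\Gamma_k\|=o(1)$.

Let $\gamma=\lambda_{\min}(\Gamma_k)$, with unit eigenvector $x$, and suppose $0<\gamma<1$. Define the unit vectors

$$s=Wx,\qquad y=\frac{P_ks}{\sqrt\gamma},\qquad a=\frac{(I-P_k)s}{\sqrt{1-\gamma}},\qquad t=\sqrt{1-\gamma}\,y-\sqrt\gamma\,a.$$

Then $W^Tt=0$, and consequently $s^TRt=0$. Expressing $y$ and $a$ in terms of $s$ and $t$, we find

$$y^TRa=\sqrt{\gamma(1-\gamma)}\,(s^TRs-t^TRt)\ge(\theta-\eta)\sqrt{\gamma(1-\gamma)}.$$

By (2.5) and Lemma 1 ii), the left side is at most $\ell_*+o(1)$. Hence $\tilde\theta^2\gamma(1-\gamma)\le1+o(1)$.

For small fixed $\epsilon$, this excludes $\gamma$ from the interval $[1/2,f(\tilde\theta)-\epsilon]$, which has positive length. The sequence $\lambda_{\min}(\Gamma_k)$ starts at one and moves in steps of size $o(1)$. It therefore stays above that interval for all $k\le D$. ∎

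## REFERENCES

[1] G. Mathew, V. U. Reddy, and S. Dasgupta, "Adaptive estimation of eigensubspace," *IEEE Trans. Signal Processing*, vol. 43, no. 2, pp. 401–411, Feb. 1995.

[2] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed. Baltimore, MD: Johns Hopkins Univ. Press, 2013.

[3] J. F. Yang and M. Kaveh, "Adaptive eigensubspace algorithms for direction or frequency estimation and tracking," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 36, no. 2, pp. 241–251, Feb. 1988.

[4] C.-P. Lin, D. Lu, and Z. Bai, "Backward stability of explicit external deflation for the symmetric eigenvalue problem," arXiv:2105.01298, 2021.

[5] W. Gao, Y. Li, and B. Lu, "Global convergence of triangularized orthogonalization-free method," arXiv:2110.06212, 2021.

[6] F. Liao, W. Su, and A. Kyrillidis, "Provable model-parallel distributed principal component analysis with parallel deflation," arXiv:2502.17615, 2025.

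[7] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, no. 5, pp. 1643–1697, 2005.

[8] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statistica Sinica*, vol. 17, no. 4, pp. 1617–1642, 2007.

[9] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, no. 1, pp. 1–46, 1970.

[10] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
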